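\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}

\title{Tangent balls and regularity of the minimum time function\\ with differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the minimum time function $T$ of a locally Lipschitz differential inclusion with compact convex values and at most linear growth. Suppose that the target is a compact $C^2$ domain and that the Hamiltonian is $C^2$ for $p\neq0$. Cannarsa and Scarinci proved, under Petrov's condition, that if $T$ has a proximal subgradient at a reachable point outside the target, then $T$ is $C^2$ near the optimal trajectory from that point, endpoint excluded. We give a short proof that compares two balls, one inside a sublevel set of $T$ and one outside it. The proof uses neither semiconcavity of $T$ nor the theory of conjugate times, and it shows that Petrov's condition can be omitted.
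\end{abstract}

\section*{Introduction}

The purpose of this paper is to give an elementary proof of a regularity theorem of Cannarsa and Scarinci \cite{CS} in time optimal control.

Let $\K\subset\R^n$ be a compact target and let $F:\R^n\rightrightarrows\R^n$ be a locally Lipschitz multifunction with nonempty compact convex values and at most linear growth. The minimum time $T(x)$ is the least time in which a solution of
\begin{equation}\label{DI}
\dot y(t)\in F(y(t))\quad\text{a.e.},\qquad y(0)=x,
\end{equation}
can reach $\K$. The Hamiltonian of the problem is
\[
H(x,p)=\max_{v\in F(x)}\langle -v,p\rangle .
\]
The theorem in question, the final one in \cite{CS}, assumes that $\K$ is a $C^2$ domain, that $H$ is $C^2$ for $p\ne0$, and that Petrov's controllability condition holds on $\partial\K$. It states that if $T$ has a proximal subgradient at a reachable point $x_0\notin\K$, then $T$ is $C^2$ near every point of the optimal trajectory from $x_0$, apart from the last one.

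Results of this kind were obtained by Cannarsa and Frankowska \cite{CF14,CF13} for the calculus of variations and the Bolza problem, and by Cannarsa, Frankowska and Scarinci \cite{CFS} for the Mayer problem. Frankowska and L.~V.~Nguyen \cite{FN} proved local $C^1$ regularity of $T$ for parameterized systems. Later versions cover exit time problems \cite{N17} and subelliptic eikonal equations \cite{ACS}. In geometry, the related principle that a distance function is smooth where it can be touched from below appears in \cite{CMS} and, for sub-Riemannian metrics, in \cite{RT,Ag}.

The proof in \cite{CS} starts from the semiconcavity of $T$ \cite{CMW} and from sensitivity relations for both its superdifferential \cite{CMN} and its subdifferential. It then shows, in the manner of \cite{CaF,Pi}, that $T$ is smooth up to the first conjugate time, where the Hessian of $T$, which solves a Riccati equation, must blow up. Two-sided bounds on the Hessian rule this out.

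We argue at the single time $\tau=T(x_0)$. Let $Y(\xi,t)$ be the backward characteristic issuing from $\xi\in\partial\K$, and let $N(\xi,t)$ be its dual arc, normalized to unit length. There are two observations.
\begin{itemize}
\item For \emph{every} $\xi$, whether or not its characteristic is optimal, the set $\{T\le\tau\}$ contains a ball of fixed radius $r$ with outer normal $N(\xi,\tau)$ at $Y(\xi,\tau)$.
\item A proximal subgradient at $x_0$ gives an open ball that touches $x_0$ and misses $\{T\le\tau\}$.
\end{itemize}
The inner balls cannot overlap the outer one. It follows at once that only one characteristic reaches $x_0$ at time $\tau$. Differentiating the distance between the centres gives $r|d_\xi N|\le|d_\xi Y|$ at that characteristic, so $Y$ is nondegenerate there. The inverse function theorem finishes the proof. This gives Theorem~\ref{main}, which is the theorem of \cite{CS} without Petrov's condition. Besides standard facts on differential equations and on existence of optimal trajectories, we quote only the maximum principle.

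Several ingredients are known, although we prove them here. The estimate in Lemma~\ref{comparison} and the resulting inner balls are found, for optimal trajectories, in Cannarsa and K.~T.~Nguyen \cite[Lemma~4.4]{CN}. Theorem~\ref{sens}, which moves the subgradient along the trajectory, is due to \cite{CS}, and so is its short proof; see \cite{N15} for extensions. Lemma~\ref{twoballs} is a form of the classical fact that tangent balls on both sides bound curvature (compare \cite{Fe} and, for semiconcave functions, \cite{CCHW}). The simplification comes from applying this fact to the whole front $Y(\cdot,\tau)$, before knowing that it is immersed or that it bounds $\{T\le\tau\}$. One therefore never has to show that $T$ is smooth at earlier times.

Section~\ref{s1} fixes notation, and Section~\ref{s2} lists the assumptions and the basic properties of characteristics. Section~\ref{s3} constructs the inner balls and proves the curvature bound. The sensitivity relation and the regularity theorem are in Section~\ref{s4}.

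\section{Notation}\label{s1}

We write $B(x,r)$ for the closed ball and $S^{n-1}$ for the unit sphere of $\R^n$. For $\omega\in S^{n-1}$,
\begin{equation}\label{ball}
x+h\in B(x+r\omega,r)\iff \langle\omega,h\rangle\ge\frac{|h|^2}{2r},
\end{equation}
and strict inequality describes the interior of the ball. An \emph{arc} is an absolutely continuous function on an interval.

Let $f:\R^n\to(-\infty,+\infty]$ be finite at $x$. A vector $p$ is a \emph{proximal subgradient} of $f$ at $x$, written $p\in\partial^{-,P}f(x)$, if there are $c,\delta>0$ such that
\begin{equation}\label{prox}
f(x+h)\ge f(x)+\langle p,h\rangle-c|h|^2\qquad\text{for }|h|\le\delta .
\end{equation}
We denote the Fr\'echet subdifferential by $\partial^-$, Clarke's generalized gradient by $\partial$, and Clarke's normal cone by $N^C$. A function $f$ is \emph{semiconvex} with constant $c$ on a ball if $f+c|\cdot|^2$ is convex there. In that case the inequality in \eqref{prox} holds for all $x$ and $x+h$ in the open ball and all $p\in\partial^-f(x)$. The partial gradients of $H$ are $H_x$ and $H_p$.

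\section{Assumptions and preliminary results}\label{s2}

Throughout, $\K$ is nonempty and compact, and $F$ satisfies the following condition.
\begin{description}
\item[(SH)] $F$ has nonempty compact convex values, is locally Lipschitz in the Hausdorff metric, and satisfies $F(x)\subset B(0,\rho(1+|x|))$ for some $\rho>0$ and all $x$.
\end{description}
The regularity theorem requires two more assumptions.
\begin{description}
\item[(A)] $\K$ is the closure of its interior, and $\partial\K$ is a $C^2$ hypersurface.
\item[(C)] $H\in C^2(\R^n\times(\R^n\setminus\{0\}))$.
\end{description}
For the sensitivity relation, the following consequence of (C) is enough.
\begin{description}
\item[(H)] For $p\in S^{n-1}$ the gradient $H_p(x,p)$ exists. On each ball, $H(\cdot,p)$ is semiconvex and $H_p(\cdot,p)$ is Lipschitz, with constants independent of $p\in S^{n-1}$.
\end{description}
Under (A), the outer unit normal $\nu$ is a $C^1$ map on $\partial\K$, and by compactness there is $R>0$ with
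\begin{equation}\label{target}
B(\xi-R\nu(\xi),R)\subset\K\qquad\text{for all }\xi\in\partial\K .
\end{equation}
Petrov's condition then amounts to $H(\xi,\nu(\xi))>0$ on $\partial\K$. We do not assume it.

Since $H(x,\cdot)$ is the support function of $-F(x)$, it is positively homogeneous of degree one. Under (H), for $p\neq0$,
\begin{equation}\label{euler}
-H_p(x,p)\in F(x),\qquad\langle p,H_p(x,p)\rangle=H(x,p).
\end{equation}
Where $F$ is $L$-Lipschitz, $H(\cdot,p)$ is $L|p|$-Lipschitz. So the dual arcs below satisfy $|\dot p|\le L|p|$, and by Gronwall's lemma they vanish either everywhere or nowhere.

Let $\RR=\{T<+\infty\}$ be the reachable set. By (SH), every $x_0\in\RR$ has an optimal trajectory $\bar x$, and $T(\bar x(s))=T(x_0)-s$ for $0\le s\le T(x_0)$. If an arc $y$ satisfies $-\dot y\in F(y)$ a.e., then running it backward gives
\begin{equation}\label{DP}
T(y(t))\le T(y(s))+t-s\qquad\text{for }s\le t .
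\end{equation}
Moreover,
\begin{equation}\label{Hpos}
H(x_0,p_0)\ge1\qquad\text{if }x_0\in\RR\setminus\K\text{ and }p_0\in\partial^{-,P}T(x_0),
\end{equation}
so in particular $p_0\ne0$. Indeed, \eqref{prox} with $h=\bar x(s)-x_0$ gives $-s\ge-\int_0^sH(\bar x(t),p_0)\,dt-O(s^2)$; divide by $s$ and let $s\downarrow0$. (In fact equality holds \cite[Theorem~5.1]{WZ}.)

We use the maximum principle in the following form \cite[Section~3.6]{Cl}.

\begin{theorem}\label{MP}
Assume (SH). Let $\bar x$ be optimal for $x\in\RR\setminus\K$ and let $\tau=T(x)$. Then there is an arc $p\not\equiv0$ on $[0,\tau]$ such that $(\dot p,-\dot{\bar x})\in\partial H(\bar x,p)$ a.e.\ and $p(\tau)\in N^C_\K(\bar x(\tau))$.
\end{theorem}

For the rest of this section assume (A) and (C). For $\xi\in\partial\K$, the \emph{characteristic} $(Y,P)(\xi,\cdot)$ is the solution of
\begin{equation}\label{char}
\dot Y=H_p(Y,P),\qquad\dot P=-H_x(Y,P),\qquad (Y,P)(\xi,0)=(\xi,\nu(\xi)).
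\end{equation}
Since $|\dot Y|\le\rho(1+|Y|)$ and, locally, $|\dot P|\le L|P|$, the solution exists for all times and $P$ never vanishes. The maps $Y$, $P$ and $N:=P/|P|$ are $C^1$ on $\partial\K\times\R$. By \eqref{euler} and \eqref{DP},
\begin{equation}\label{upper}
T(Y(\xi,t))\le t\qquad\text{for }t\ge0.
\end{equation}
In Theorem~\ref{MP} we now have $\xi:=\bar x(\tau)\in\partial\K$ and $N^C_\K(\xi)=[0,\infty)\,\nu(\xi)$. The arc $p$ never vanishes, so we can rescale it to have $p(\tau)=\nu(\xi)$. Hence
\begin{equation}\label{optchar}
\bar x(s)=Y(\xi,\tau-s)\qquad\text{for }0\le s\le\tau .
\end{equation}

The next two properties of characteristics are classical.

\begin{lemma}\label{front}
Assume (SH), (A) and (C).
\begin{itemize}
\item[(a)] For each $t$, the map $\xi\mapsto(Y,N)(\xi,t)$ is injective and has injective differential.
\item[(b)] $\langle N,dY\rangle=H(Y,N)\,dt$ on $\partial\K\times\R$.
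\end{itemize}
\end{lemma}

\begin{proof}
(a) By homogeneity, $(Y,N)$ solves
\[
\dot Y=H_p(Y,N),\qquad \dot N=-H_x(Y,N)+\langle H_x(Y,N),N\rangle N .
\]
This is a complete $C^1$ vector field on $\R^n\times S^{n-1}$. Our map is the embedding $\xi\mapsto(\xi,\nu(\xi))$ followed by the time-$t$ flow, which is a diffeomorphism.

(b) The $dt$ components agree by \eqref{euler}. Let a prime denote differentiation along a vector $\theta$ tangent to $\partial\K$. Differentiating $\langle P,H_p(Y,P)\rangle=H(Y,P)$ and cancelling $\langle P',H_p\rangle$ gives $\langle P,(H_p(Y,P))'\rangle=\langle H_x,Y'\rangle$. Therefore
\[
\frac d{dt}\langle P,Y'\rangle=-\langle H_x,Y'\rangle+\langle P,(H_p(Y,P))'\rangle=0 .
\]
At $t=0$ we have $\langle P,Y'\rangle=\langle\nu,\theta\rangle=0$, so $\langle N,Y'\rangle=0$ for all $t$.
\end{proof}

\section{Tangent balls for the minimum time problem}\label{s3}

\subsection{Inner balls along characteristics}

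We compare an extremal with the nearby trajectories that are steered by the same dual arc.

\begin{lemma}\label{comparison}
Assume (SH) and (H). Let $(Y,P)$ be an arc on $[0,\tau]$ such that $P$ never vanishes and, almost everywhere, $\dot Y=H_p(Y,P)$ and $-\dot P\in\partial_x^-H(Y,P)$. For $t\in[0,\tau]$ and $|h|\le1$, the problem
\[
\dot y(s)=H_p(y(s),P(s)),\qquad y(t)=Y(t)+h
\]
has a solution on $[0,\tau]$. It satisfies \eqref{DP}, and $z=y-Y$ satisfies
\begin{equation}\label{est}
\max_{[0,\tau]}|z|\le C|h|,\qquad
\langle P(s_1),z(s_1)\rangle\le\langle P(s_2),z(s_2)\rangle+C|h|^2\quad(s_1\le s_2).
\end{equation}
The constant $C$ depends only on $F$, $\tau$ and upper bounds for $|Y|$ and $|P|$.
\end{lemma}

\begin{proof}
The field $H_p(\cdot,P(s))$ is continuous in $s$, and locally Lipschitz uniformly in $s$. By \eqref{euler} it takes values in $-F$. So $y$ exists, stays in a fixed ball and satisfies \eqref{DP}, and Gronwall's lemma gives the bound on $|z|$. By \eqref{euler} and semiconvexity, almost everywhere,
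\[
\frac d{ds}\langle P,z\rangle=H(y,P)-H(Y,P)+\langle\dot P,z\rangle\ge-c\,|P|\,|z|^2 .
\]
Integrate from $s_1$ to $s_2$ and enlarge $C$.
\end{proof}

\begin{proposition}\label{inner}
Assume (SH), (A) and (C), and let $\tau>0$. For all sufficiently small $r>0$,
\[
B\bigl(Y(\xi,\tau)-rN(\xi,\tau),\,r\bigr)\subset\{T\le\tau\}\qquad\text{for every }\xi\in\partial\K .
\]
\end{proposition}

\begin{proof}
By compactness of $\partial\K$, one constant $C$ in Lemma~\ref{comparison} serves all characteristics on $[0,\tau]$, and $m:=\min_\xi|P(\xi,\tau)|>0$. Let $r\le1/2$ and let $Y(\xi,\tau)+h$ lie in the ball. Then $|h|\le1$ and, by \eqref{ball}, $\langle P(\xi,\tau),h\rangle\le-m|h|^2/(2r)$. Lemma~\ref{comparison} with $t=\tau$ gives
\[
\langle\nu(\xi),z(0)\rangle+\frac{|z(0)|^2}{2R}\le\Bigl(-\frac m{2r}+C+\frac{C^2}{2R}\Bigr)|h|^2\le0
\]
once $r$ is small, independently of $\xi$ and $h$. By \eqref{ball} and \eqref{target}, $y(0)=\xi+z(0)\in\K$. Hence $T(y(\tau))\le\tau$ by \eqref{DP}.
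\end{proof}

\subsection{An outer ball bounds the curvature}

The curve $y$ in the next lemma is allowed to have zero velocity.

\begin{lemma}\label{twoballs}
Let $\sigma\mapsto(y(\sigma),\omega(\sigma))\in\R^n\times S^{n-1}$ be $C^1$ near $0$, with $\langle\omega,y'\rangle\equiv0$. Let $r>0$ and put $a=y-r\omega$ and $b=y+r\omega$. If $|a(\sigma)-b(0)|\ge2r$ for all $\sigma$ near $0$, then
\[
r|\omega'(0)|\le|y'(0)|.
\]
\end{lemma}

\begin{proof}
The function $f(\sigma)=\frac12|a(\sigma)-b(0)|^2$ has a local minimum at $0$. Both $y'$ and $\omega'$ are orthogonal to $\omega$, so $a'$ is orthogonal to $b-a=2r\omega$. Thus
\[
f'(\sigma)=\langle a(\sigma)-b(0),a'(\sigma)\rangle=\langle b(\sigma)-b(0),a'(\sigma)\rangle=\sigma\langle b'(0),a'(0)\rangle+o(\sigma).
\]
Minimality forces $0\le\langle b'(0),a'(0)\rangle=|y'(0)|^2-r^2|\omega'(0)|^2$.
\end{proof}

\section{Sensitivity and regularity of the minimum time function}\label{s4}

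\subsection{Propagation of proximal subgradients}

Lemma~\ref{comparison} also gives the sensitivity relation of \cite{CS}. We use it only in the last step of the proof of Theorem~\ref{main}.

\begin{theorem}\label{sens}
Assume (SH) and (H). Let $\bar x$ be optimal for $x_0\in\RR\setminus\K$ and let $\tau=T(x_0)$. Let $\bar p$ be an arc on $[0,\tau]$ with $\bar p(0)\in\partial^{-,P}T(x_0)$ and
\[
-\dot{\bar x}\in\partial_p^-H(\bar x,\bar p),\qquad\dot{\bar p}\in\partial_x^-H(\bar x,\bar p)\qquad\text{a.e.}
\]
Then $\bar p(s)\in\partial^{-,P}T(\bar x(s))$ for all $s\in[0,\tau]$, with constants in \eqref{prox} that do not depend on $s$.
\end{theorem}

\begin{proof}
By \eqref{Hpos}, $\bar p(0)\neq0$, so $\bar p$ never vanishes. Thus Lemma~\ref{comparison} applies to $(Y,P)(t)=(\bar x,\bar p)(\tau-t)$, and $T(Y(t))=t$. Let $c,\delta$ be the constants in \eqref{prox} at $x_0$. For $|h|\le\min\{1,\delta/C\}$, we use \eqref{DP}, \eqref{prox} and \eqref{est} in turn:
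\begin{align*}
T(Y(t)+h)&\ge T(y(\tau))-(\tau-t)\ge t+\langle P(\tau),z(\tau)\rangle-c|z(\tau)|^2\\
&\ge T(Y(t))+\langle P(t),h\rangle-(C+cC^2)|h|^2.\qedhere
\end{align*}
\end{proof}

\subsection{Local $C^2$ regularity}

\begin{theorem}\label{main}
Assume (SH), (A) and (C). Let $\bar x$ be an optimal trajectory for $x_0\in\RR\setminus\K$, and suppose that $\partial^{-,P}T(x_0)\ne\emptyset$. Then $T$ is finite and of class $C^2$ on an open neighborhood of $\bar x([0,T(x_0)))$.
\end{theorem}

\begin{proof}
Put $\tau=T(x_0)>0$ and $\xi_0=\bar x(\tau)$, so that $x_0=Y(\xi_0,\tau)$ by \eqref{optchar}. Take $p_0\in\partial^{-,P}T(x_0)$, with constants $c,\delta$ in \eqref{prox}. By \eqref{Hpos}, $\omega_0=p_0/|p_0|$ is well defined and $H(x_0,\omega_0)>0$.

\smallskip
\emph{Step 1: the two balls.} Fix $r>0$ so small that Proposition~\ref{inner} holds, $2r\le\delta$ and $2rc\le|p_0|$. By \eqref{ball} and \eqref{prox}, $T>\tau$ in the interior of $B(x_0+r\omega_0,r)$. This interior therefore misses all the balls of Proposition~\ref{inner}, which means that
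\begin{equation}\label{key}
\bigl|\,Y(\xi,\tau)-rN(\xi,\tau)-(x_0+r\omega_0)\bigr|\ge2r\qquad\text{for every }\xi\in\partial\K .
\end{equation}

\emph{Step 2: only one characteristic reaches $x_0$ at time $\tau$.} If $Y(\xi,\tau)=x_0$, then \eqref{key} reads $|N(\xi,\tau)+\omega_0|\ge2$, so $N(\xi,\tau)=\omega_0$. This applies in particular to $\xi_0$. By Lemma~\ref{front}(a), $\xi=\xi_0$.

\smallskip
\emph{Step 3: $dY$ is invertible at $(\xi_0,\tau)$.} Let $(\theta,\alpha)$ lie in its kernel, with $\theta$ tangent to $\partial\K$ and $\alpha\in\R$. Lemma~\ref{front}(b) gives $H(x_0,\omega_0)\,\alpha=0$, so $\alpha=0$. Choose a $C^1$ curve $\gamma$ in $\partial\K$ with $\gamma(0)=\xi_0$ and $\gamma'(0)=\theta$, and set $(y,\omega)(\sigma)=(Y,N)(\gamma(\sigma),\tau)$. Then $(y,\omega)(0)=(x_0,\omega_0)$ and $y'(0)=0$. By Lemma~\ref{front}(b) and \eqref{key}, Lemma~\ref{twoballs} applies and gives $\omega'(0)=0$. By Lemma~\ref{front}(a), $\theta=0$.

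\smallskip
\emph{Step 4: $T$ is $C^2$ near $x_0$.} By the inverse function theorem, $Y$ is a $C^1$ diffeomorphism from an open neighborhood $W\subset\partial\K\times(0,\infty)$ of $(\xi_0,\tau)$ onto an open neighborhood $U$ of $x_0$. We may assume that $U\cap\K=\emptyset$ and that $H(Y,N)>0$ on $W$. Write the inverse as $x\mapsto(\pi(x),u(x))$. Lemma~\ref{front}(b) says that
\[
\nabla u(x)=\frac{N}{H(x,N)},\qquad\text{where }N=N(\pi(x),u(x)).
\]
The right-hand side is $C^1$, so $u\in C^2(U)$. Also $T\le u$ on $U$, by \eqref{upper}.

Let $x_k\to x_0$ in $U$. By \eqref{optchar}, $x_k=Y(\xi_k,t_k)$ with $\xi_k\in\partial\K$ and $t_k=T(x_k)\le u(x_k)\to\tau$. Any cluster point $(\xi,t)$ of the bounded sequence $(\xi_k,t_k)$ satisfies $Y(\xi,t)=x_0$ and $0\le t\le\tau$. Then $t=\tau$ by \eqref{upper}, and $\xi=\xi_0$ by Step~2. So $(\xi_k,t_k)\in W$ for large $k$, and this means that $T(x_k)=u(x_k)$. Since the sequence was arbitrary, $T=u$ near $x_0$.

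\smallskip
\emph{Step 5: the rest of the trajectory.} By Step~2, $p_0=\lambda P(\xi_0,\tau)$ for some $\lambda>0$. By \eqref{char}, \eqref{optchar} and homogeneity, Theorem~\ref{sens} applies to $\bar p(s)=\lambda P(\xi_0,\tau-s)$. So for $0\le s<\tau$, the function $T$ has a proximal subgradient at $\bar x(s)\in\RR\setminus\K$. Steps 1--4, applied at $\bar x(s)$, show that $T$ is $C^2$ near that point.
\end{proof}

\begin{remark}
Since $H$ is constant along \eqref{char}, we have $H(\xi_0,\nu(\xi_0))=H(x_0,p_0)/\lambda>0$. Thus Petrov's condition at the endpoint of $\bar x$ follows from the hypotheses of Theorem~\ref{main}.
\end{remark}

\begin{remark}
If $\partial\K$ is $C^k$ and $H$ is $C^k$ for $p\neq0$, with $k\ge2$, then $Y$ and $N$ are $C^{k-1}$. The formula for $\nabla u$ then gives the conclusion of Theorem~\ref{main} with $C^k$ in place of $C^2$.
\end{remark}

\begin{example}
Let $n\ge2$, $\K=B(0,1)$ and $F(x)=B(2e_1,1)$, so that $H(x,p)=|p|-2p_1$. Assumptions (SH), (A) and (C) hold, but Petrov's condition fails where $\xi_1\ge1/2$. Here $T(x)$ is the least $t\ge0$ with $|x+2te_1|\le1+t$. Setting $D(x)=(1-2x_1)^2-3(|x|^2-1)$, we find
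\[
\RR\setminus\K=\{|x|>1,\ x_1<\tfrac12,\ D\ge0\},\qquad T(x)=\tfrac13\bigl(1-2x_1-\sqrt{D(x)}\bigr)\ \text{ on this set}.
\]
So $T$ is smooth at the points of $\RR\setminus\K$ where $D>0$, and it has no proximal subgradient at those where $D=0$. The sublevel sets of $T$ are convex, so they have outer balls at the latter points too. This shows why the proof needs \eqref{Hpos} as well as the outer ball.
\end{example}

\end{document}
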